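# Cut pursuit with certified splits: optimal complexity for learning piecewise constant functions on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landrieu and Obozinski proved that cut pursuit exactly minimizes a convex differentiable function penalized by the total variation on a graph with $n$ nodes in at most $n$ iterations. We obtain a bound governed instead by the number $k$ of distinct values of the solution. For problems with condition number $\kappa$, a new splitting rule finds the exact solution with at most $k$ reduced problems, each in at most $k$ variables, and $O(k\sqrt\kappa\log(\kappa n))$ gradients and parametric cuts. The bound does not depend on the size of the jumps of the solution. When $k^2\kappa^{3/2}\le n^{1-\beta}$ for a fixed $\beta>0$, no randomized algorithm can improve it by more than a constant factor. The rule has to be changed: the original one can take $n^{1/3}/3$ iterations with $k=2$ and $\kappa$ bounded.

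**Key words.** cut pursuit, total variation, working set, finite termination, oracle complexity

## 1. Introduction.

Total variation penalties are used in imaging and statistics because their minimizers tend to have few constant pieces. The cut pursuit algorithm of Landrieu and Obozinski [12] turns this into a computational advantage. It optimizes over the vectors that are constant on the cells of a partition, refines the partition with a minimum cut, and repeats.

Its convergence theorem [12, Proposition 5] does not reflect this advantage. It allows $n$ iterations, and reduced problems as large as the original one, however simple the solution is. The empirical behavior reported in [12, Section 2.5] is much better, with an iteration count that appears logarithmic in the number of pieces.

We determine how much a simple solution helps in the worst case.

- A different splitting rule reaches the exact solution in $O(k\sqrt\kappa\log(\kappa n))$ steps, and never separates two nodes with the same optimal value (Proposition 5). A step costs one gradient and either one parametric maximum flow or $O(\log(k\kappa\log_2 n))$ ordinary minimum cuts.
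- The original rule can need order $n^{1/3}$ iterations for a well-conditioned problem whose solution has two pieces (Proposition 6). On the same problem the new rule uses $O(\log n)$ gradients and $O(\log n\log\log n)$ ordinary cuts.
- Every algorithm needs order $k\sqrt\kappa\log n$ gradients or small reduced problems (Proposition 7).

### 1.1. Notations.

Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ nodes and nonnegative weights, each edge being listed in both directions. We write $\mathbf 1_B$ for the indicator of $B\subset V$ and $w(B,B^c)$ for the weight of its cut. The norm $\|\cdot\|$ is Euclidean, and $Q'(x,d)$ is the one-sided derivative of $Q$ at $x$ in the direction $d$.

### 1.2. General problem considered.

**1.2.1. Problem formulation.** For $\lambda>0$ we minimize
$$Q(x)=f(x)+\lambda\,\mathrm{TV}(x),\qquad \mathrm{TV}(x)=\frac12\sum_{(i,j)\in E}w_{ij}|x_i-x_j|.$$
Let $Q_0=\inf_cQ(c\mathbf 1_V)$. We make two assumptions, with $0<\mu\le L$, and set $\kappa=L/\mu$.

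- (A1) $f$ is convex and $\nabla f$ is $L$-Lipschitz.
- (A2) $Q$ has a minimizer $x^\star$, and $Q(x)-Q(x^\star)\ge\frac\mu2\|x-x^\star\|^2$ whenever $Q(x)\le Q_0$.

By (A2), $x^\star$ is unique and $Q$ has bounded sublevel sets. The assumption holds if $f$ is $\mu$-strongly convex. It also holds, with an instance-dependent $\mu$, for any least squares term $f(x)=\frac12\|Hx-y\|^2$ for which the solution is unique, since $Q$ is then convex and piecewise quadratic [13].

Let $k$ be the number of distinct values of $x^\star$. It is at most the number of connected constant pieces. The $k-1$ differences between consecutive values are the *gaps* of $x^\star$.

**1.2.2. Decomposition on a partition.** For a partition $\Pi$ of $V$, let $\mathrm{span}(\Pi)$ be the space of vectors that are constant on each cell. We do not require the cells to be connected. The *reduced problem* is to find a minimizer $x_\Pi$ of $Q$ on $\mathrm{span}(\Pi)$. Note that $Q(x_\Pi)\le Q_0$. Define
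$$M(x)=-\min_{B\subset V}Q'(x,\mathbf 1_B)\ge0 .$$
One gradient and one minimum cut give $M(x)$ and a minimizing set, called a *steepest binary cut* [12, Propositions 1 and 2]. The original algorithm starts from $\Pi=\{V\}$. While $M(x_\Pi)>0$, it splits the cells along such a cut and then into connected components.

### 1.3. Related work.

Raguet and Landrieu [16] extend the finite termination of cut pursuit to objectives with a separable nonsmooth term. Kumar and Bach [11] study a related method for denoising with submodular penalties. Cristinelli, Iglesias and Walter [5] analyze a conditional gradient method with one cut per iteration. They prove a sublinear rate, and an eventually linear rate under structural assumptions on the solution.

When $f$ is a separable quadratic, the problem is solved by parametric maximum flow [4, 6, 9]. For general $f$, this gives the proximal step of accelerated methods [2, 17]. Safe screening turns an approximate solution into exact combinatorial information [14, 22], but the resulting iteration bounds involve a margin of the instance. Here that margin would be the smallest gap, which can be arbitrarily small for fixed $n$, $k$ and $\kappa$.

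Bounds free of such margins go back to Tardos [18], and were extended to strictly convex quadratic programs in [7]. We borrow from this literature, in particular from Végh [20], the idea of skipping empty scales by solving an auxiliary problem on the structure found so far. Our label sets are the exponential grids used for clustering coresets [8]. The lower bound builds on Nesterov's chain [15] and its randomized versions [21]. The additional difficulty is to keep the minimizer $k$-valued while hiding the chain from queries at every scale. We know of no earlier bound, upper or lower, of order $k\sqrt\kappa\log n$ for this problem.

## 2. A working set algorithm with certified splits.

We call a pair $(u,r)\in\mathbb R^n\times(0,\infty)$ *valid* if $\|u-x^\star\|\le r$ and $Q(u)\le Q_0$. The algorithm maintains a valid pair, and splits a cell only when this pair proves that $x^\star$ has a jump there.

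### 2.1. The steepest binary cut as an error estimate.

Write $z\preceq x$ if $x_i\le x_j$ implies $z_i\le z_j$ for all $i,j\in V$.

**Proposition 1.** *If $z\preceq x$ and $s\in\partial\mathrm{TV}(x)$, then $s\in\partial\mathrm{TV}(z)$ and $\mathrm{TV}(z)-\mathrm{TV}(x)=\langle s,z-x\rangle$.*

*Proof.* The subgradients at $x$ are the vectors $s_i=\sum_jw_{ij}\sigma_{ij}$, where $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$ and $\sigma_{ij}=1$ whenever $x_i>x_j$. Since $z_i>z_j$ implies $x_i>x_j$, the same $\sigma$ is admissible at $z$. The subgradient inequalities at $x$ and at $z$ together give the equality. ∎

The next result shows that the value of the steepest cut measures the error. Part (a) is close to the certificate in [11, Section 3.6].

**Proposition 2.**

(a) *For every partition $\Pi$, $\|x_\Pi-x^\star\|\le3M(x_\Pi)/\mu$.*

(b) *If $z\preceq x^\star$, then $Q(z)-Q(x^\star)\le\frac L2\|z-x^\star\|^2$ and $M(z)\le L\sqrt n\,\|z-x^\star\|$.*

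*Proof.* (a) Put $x=x_\Pi$ and $d=x^\star-x$. The function $Q'(x,\cdot)$ is a linear form plus a total variation. It vanishes on $\pm\mathbf 1_V$, because $\mathbf 1_V\in\mathrm{span}(\Pi)$. The coarea formula therefore gives
$$Q'(x,d)=\int_{\min d}^{\max d}Q'(x,\mathbf 1_{\{d>\tau\}})\,d\tau\ \ge\ -\sqrt2\,M(x)\|d\|.$$
By (A2) and convexity, $\frac\mu2\|d\|^2\le Q(x)-Q(x^\star)\le-Q'(x,d)$. The claim follows since $2\sqrt2<3$.

(b) Apply Proposition 1 to $-\nabla f(x^\star)\in\lambda\,\partial\mathrm{TV}(x^\star)$. It gives
$$Q(z)-Q(x^\star)=f(z)-f(x^\star)-\langle\nabla f(x^\star),z-x^\star\rangle\le\tfrac L2\|z-x^\star\|^2 .$$
It also gives $g=\nabla f(z)-\nabla f(x^\star)\in\partial Q(z)$. Hence $Q'(z,\mathbf 1_B)\ge\langle g,\mathbf 1_B\rangle\ge-L\sqrt n\|z-x^\star\|$ for every $B$. ∎

### 2.2. Halving the error with few cuts.

For $y\in\mathbb R^n$, let $P(y)$ be the minimizer of
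$$q_y(z)=f(y)+\langle\nabla f(y),z-y\rangle+\tfrac L2\|z-y\|^2+\lambda\mathrm{TV}(z).$$
We use the classical threshold theorem [1, Chapter 8], [4, 9]: for every $\tau$, the set $\{i:P(y)_i>\tau\}$ is the smallest minimizer of
$$B\mapsto\lambda w(B,B^c)+\sum_{i\in B}\big(\nabla_if(y)+L(\tau-y_i)\big).$$
Thus $P(y)$ is obtained from one parametric maximum flow.

A rounded version suffices for us. For a finite set of labels $\Lambda\subset\mathbb R$, let $\rho_\Lambda$ round each coordinate to the nearest label, with ties going down. Then $\rho_\Lambda(P(y))$ is computed by $\lceil\log_2|\Lambda|\rceil$ minimum cuts on subgraphs of $G$, using bisection as in [4, 9, 10]. Indeed, group the nodes by the interval of labels still possible for them. An edge between two groups has a known sign and becomes a linear term, so the groups decouple. One cut, with a separate threshold in each group, halves all the intervals.

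The next subroutine is an accelerated proximal gradient method on a small label set.

> **Subroutine 1.** `halve`$(u,r)$
>
> 1. Set $N=\lceil8\sqrt\kappa\rceil$ and $\eta=1/(5N(N+1))$.
> 2. Find a smallest set $C\subset\mathbb R$ with $\sum_i\mathrm{dist}(u_i,C)^2\le r^2$.
> 3. Let $j_{\max}$ be the least integer with $\eta(1+\eta)^{j_{\max}}\ge4n$. Set $\Lambda=C+\{0,\ \pm\frac{\eta r}{n}(1+\eta)^j:0\le j\le j_{\max}\}$.
> 4. Set $z_0=v_0=u$. For $t=0,\dots,N-1$, with $\theta_t=2/(t+2)$, compute
> $$y_t=(1-\theta_t)z_t+\theta_tv_t,\qquad z_{t+1}=\rho_\Lambda(P(y_t)),\qquad v_{t+1}=z_t+(z_{t+1}-z_t)/\theta_t.$$
> 5. Return whichever of $u$ and $z_N$ has the smaller value of $Q$.

Line 2 is a one-dimensional clustering problem, solved by dynamic programming [3] without access to $f$ or $G$. We call one iteration of line 4 a *step*.

**Proposition 3.** *If $(u,r)$ is valid, then $(\mathtt{halve}(u,r),r/2)$ is valid. Moreover $|C|\le k$ and $|\Lambda|=O(k\kappa\log(\kappa n))$.*

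*Proof.* See Appendix A. ∎

### 2.3. Certified cuts and the induced partition.

A valid pair $(u,r)$ *certifies* a set $B\notin\{\varnothing,V\}$ if
$$\min_{i\in B}u_i-\max_{i\notin B}u_i>4r .$$
The certified sets are found by sorting $u$. Since $|u_i-x^\star_i|\le r$ for every $i$, we have two facts.

- (C1) A certified set is an upper level set of $x^\star$, and the corresponding gap exceeds $2r$.
- (C2) Every upper level set of $x^\star$ whose gap exceeds $6r$ is certified.

Repeated halving would eventually certify every gap, but the time to pass from one gap to a much smaller one would be unbounded. The reduced problem removes this delay. It brings the error down to the scale of the largest undiscovered gap, up to a polynomial factor.

**Proposition 4.** *Let $r\in(0,\infty]$. Suppose that $\Pi$ is obtained by cutting the sorted values of $x^\star$ at some gaps, possibly none, each larger than $2r$. Suppose that some gap is uncut, and let $\delta$ be the largest uncut gap. Then*
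$$\min\{r,\ 3M(x_\Pi)/\mu\}\le3\kappa^{3/2}kn\,\delta .$$

*Proof.* On each cell, let $z$ equal the minimum of $x^\star$ over that cell. Then $z\in\mathrm{span}(\Pi)$, $z\preceq x^\star$ and $\|z-x^\star\|\le k\delta\sqrt n$. Since $Q(x_\Pi)\le Q(z)$, (A2) and Proposition 2(b) give
$$\|x_\Pi-x^\star\|\le b:=k\delta\sqrt{\kappa n}.$$
If $r<b$, we are done. Otherwise the values of $x^\star$ in different cells differ by more than $2b$. So $x_\Pi$ orders the cells strictly, and in the same way as $x^\star$. In particular $x_\Pi\preceq x^\star$, and Proposition 2(b) gives $3M(x_\Pi)/\mu\le3\kappa\sqrt n\,b$. ∎

> **Algorithm 2.** Cut pursuit with certified splits
>
> Initialize $\Pi\leftarrow\{V\}$ and $r\leftarrow\infty$. Then repeat:
>
> 1. Compute $x_\Pi$ and $M(x_\Pi)$. If $M(x_\Pi)=0$, return $x_\Pi$.
> 2. If $3M(x_\Pi)/\mu<r$, set $(u,r)\leftarrow(x_\Pi,\ 3M(x_\Pi)/\mu)$.
> 3. Repeat $(u,r)\leftarrow(\mathtt{halve}(u,r),\ r/2)$ until $(u,r)$ certifies a set that is not a union of cells of $\Pi$.
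> 4. Split the cells of $\Pi$ along all certified sets.

The algorithm uses $L$ and $\mu$, but it does not need to know $k$.

### 2.4. Complexity analysis.

We can now state the main result.

**Proposition 5.** *Under (A1) and (A2), on any weighted graph, Algorithm 2 returns $x^\star$ exactly.*

(a) *It solves at most $k$ reduced problems, each with at most $k$ variables, and computes one steepest binary cut for each. It never separates two nodes on which $x^\star$ has the same value.*

(b) *Its total number of steps is at most*
$$(k-1)\,\lceil8\sqrt\kappa\,\rceil\,\log_2\!\big(36\,\kappa^{3/2}kn\big).\tag{1}$$

(c) *Each step uses one gradient of $f$, and either one parametric maximum flow or $O(\log(k\kappa\log_2n))$ minimum cuts on subgraphs of $G$.*

*Proof.* By Propositions 2(a) and 3, the pair $(u,r)$ is valid from its first assignment on, and any returned vector equals $x^\star$. The radius $r$ never increases. So by (C1), $\Pi$ is always obtained by cutting the sorted values of $x^\star$ at gaps larger than $2r$.

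If all gaps are cut, then $x^\star\in\mathrm{span}(\Pi)$, so $x_\Pi=x^\star$ and line 1 returns. Otherwise let $\delta$ be the largest uncut gap. After line 2, Proposition 4 gives $r\le3\kappa^{3/2}kn\delta$. By (C2), line 3 ends at the latest with the first call that leaves $r<\delta/6$. It therefore makes at most $1+\log_2(18\kappa^{3/2}kn)$ calls to `halve`, of $N$ steps each.

Line 4 then cuts at least one new gap. As there are $k-1$ gaps, this proves (a) and (b). Part (c) follows from Section 2.2 and the bound on $|\Lambda|$. ∎

We add four consequences.

*Well separated values.* Let $r_0$ be the first finite radius and $\delta_{\min}$ the smallest gap. All gaps are certified once $r<\delta_{\min}/6$. So the number of steps is also at most $N\log_2(12r_0/\delta_{\min})$. The factor $k$ in (1) is needed only when the gaps are spread over many scales.

*Unknown $\mu$.* For $j=0,1,\dots$ and all nonnegative integers with $a+b=j$, run the algorithm with $L/4^b$ in place of $\mu$. Abort a run when $|\Pi|$ or $|C|$ exceeds $2^a$, or when the number of steps exceeds (1) evaluated at $(k,\kappa)=(2^a,4^b)$. The test $M(x_\Pi)=0$ is correct whatever the guess. The run with $a=\lceil\log_2k\rceil$ and $b=\lceil\log_4\kappa\rceil$ succeeds. Summing the budgets, the number of steps is $O(k\sqrt\kappa\log(\kappa n)\log(2k\kappa))$, and no reduced problem has more than $4k\sqrt\kappa$ variables.

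*Linear inverse problems.* If $f(x)=\frac12\|Hx-y\|^2$ with $H$ injective, no solver for nonsmooth reduced problems is needed. The certified sets order the cells, and TV equals a linear form $\ell$ on the vectors of $\mathrm{span}(\Pi)$ that respect this order. Minimize $f+\lambda\ell$ on $\mathrm{span}(\Pi)$ by solving a linear system of order at most $k$. Local minima of convex functions are global, so this minimizer respects the order strictly if and only if $x_\Pi$ does, and the two then coincide. If it does not, skip lines 1 and 2. The proofs above need $x_\Pi$ only in the strictly ordered case, so (1) still holds.

*Large $k$ or $\kappa$.* The bound (1) can exceed $n$. Running the original algorithm alongside Algorithm 2, one iteration per step, gives the smaller of the two bounds up to a constant factor, though without the size guarantee in (a).

## 3. Lower bounds.

### 3.1. The original splitting rule.

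Proposition 5 cannot be obtained by a sharper analysis of the original algorithm.

**Proposition 6.** *Let $n\ge200$ and let $G$ be the complete graph with unit weights. There are $\lambda>0$ and a $\frac1{10}$-strongly convex $f$ with $200$-Lipschitz gradient such that $x^\star$ has exactly two constant pieces, while Algorithm 1 of [12] performs more than $n^{1/3}/3$ iterations, however it breaks ties.*

*Proof.* See Appendix B. ∎

### 3.2. Arbitrary algorithms.

Some limit on the size of reduced problems is needed, since the partition into singletons solves the problem at once. Define a *$K$-query* as follows. The algorithm chooses a linear subspace of dimension at most $K$, and receives $f(x)$ and the full gradient $\nabla f(x)$ at every point $x$ of that subspace. The graph, $\lambda$, $L$ and $\mu$ are known, and all other computations, including cuts, are free.

One $K$-query is enough to evaluate a gradient. It is also enough to solve a reduced problem with at most $K$ cells and find the next steepest cut.

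**Proposition 7.** *Fix $\beta\in(0,1)$, and let $n$ be even and large enough in terms of $\beta$. Let $k\ge2$, $K\ge1$ and $\kappa\ge36$ satisfy $kK\kappa^{3/2}\le n^{1-\beta}$. Let $G$ be the complete graph with unit weights, and let $\lambda>0$. Consider a randomized algorithm that makes fewer than*
$$\frac{\beta}{108}\,k\sqrt\kappa\,\ln n$$
*$K$-queries. There is a $(9/\kappa)$-strongly convex $f$ with $9$-Lipschitz gradient for which $x^\star$ has at most $k$ distinct values, and the algorithm returns $x^\star$ with probability at most $3/n$.*

*Proof.* See Appendix C. ∎

Algorithm 2 uses only $k$-queries. So in the range of Proposition 7 with $K\ge k$, the number of queries needed for exact minimization is $\Theta(k\sqrt\kappa\log n)$, with constants depending only on $\beta$.

## 4. Conclusion.

With certified splits, the bound of $n$ iterations for cut pursuit becomes $O(k\sqrt\kappa\log(\kappa n))$ steps, and no reduced problem has more variables than the solution has values. This order is optimal for coarse solutions, and the original rule does not attain it. Our lower bound counts accesses to $f$, and leaves open whether the logarithmic number of ordinary cuts per step can be made constant. The results are worst-case statements, and we have not compared the two rules numerically.

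## Appendix A. Proof of Proposition 3.

**The labels.** The set of values of $x^\star$ is feasible in line 2, so $|C|\le k$. Hence $|\Lambda|\le k(2j_{\max}+3)=O(k\kappa\log(\kappa n))$.

A real number $a$ with $\mathrm{dist}(a,C)\le4r$ satisfies $\mathrm{dist}(a,\Lambda)\le\eta r/n+\eta\,\mathrm{dist}(a,C)$. If $\|p-x^\star\|\le2r$, then $\|p-u\|\le3r$, so $\sum_i\mathrm{dist}(p_i,C)^2\le(4r)^2$. Therefore
$$\|p-x^\star\|\le2r\quad\Longrightarrow\quad\|\rho_\Lambda(p)-p\|\le5\eta r=\frac r{N(N+1)}.\tag{2}$$

**One step.** Fix $t$ and write $y=y_t$, $\theta=\theta_t$, $p=P(y)$ and $z=z_{t+1}$. Rounding is monotone, so $z\preceq p$. By optimality of $p$, we have $-\nabla f(y)-L(p-y)\in\lambda\,\partial\mathrm{TV}(p)$. Proposition 1 then gives the identity
$$q_y(z)=q_y(p)+\tfrac L2\|z-p\|^2 .$$
Thus the cost of rounding is quadratic, whatever the edge weights. By (A1), $Q\le q_y\le Q+\frac L2\|\cdot-y\|^2$. As $q_y$ is $L$-strongly convex with minimizer $p$, every $a\in\mathbb R^n$ satisfies
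$$Q(z)\le Q(a)+\tfrac L2\big(\|a-y\|^2-\|a-p\|^2+\|z-p\|^2\big).$$

Take $a=(1-\theta)z_t+\theta x^\star$, and define
$$\Delta_t=\tfrac2L\big(Q(z_t)-Q(x^\star)\big),\qquad\hat v=z_t+\frac{p-z_t}\theta,\qquad\varepsilon_t=\frac{\|z-p\|}\theta=\|v_{t+1}-\hat v\|.$$
We have $a-y=\theta(x^\star-v_t)$ and $a-p=\theta(x^\star-\hat v)$. Using the convexity of $Q$ and dividing by $L\theta^2/2$, we get
$$\frac{(t+2)^2}4\Delta_{t+1}+\|\hat v-x^\star\|^2\le R_t^2+\varepsilon_t^2,\qquad\text{where }R_t^2:=\frac{t(t+2)}4\Delta_t+\|v_t-x^\star\|^2 .$$
Since $(t+1)(t+3)\le(t+2)^2$, the triangle inequality in $\mathbb R^{1+n}$ yields
$$R_{t+1}\le\sqrt{R_t^2+\varepsilon_t^2}+\varepsilon_t\le R_t+2\varepsilon_t.\tag{3}$$

**Induction.** We claim that $R_t\le r(1+t/N)$ for $0\le t\le N$. This holds at $t=0$. Suppose that it holds up to some $t<N$. Then $v_0,\dots,v_t$ lie within $2r$ of $x^\star$. So does $y_t$, which is a convex combination of them.

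The map $P$ fixes $x^\star$. It is nonexpansive, being a proximal map composed with $I-\nabla f/L$. So (2) applies to $p=P(y_t)$ and gives $2\varepsilon_t=(t+2)\|z-p\|\le r/N$. By (3), the claim holds at $t+1$.

Finally, $R_N\le2r$ gives $Q(z_N)-Q(x^\star)\le8Lr^2/N^2\le\mu r^2/8$. The returned point satisfies the same bound, and its objective value is at most $Q_0$. By (A2), it lies within $r/2$ of $x^\star$. ∎

## Appendix B. Proof of Proposition 6.

We prescribe a slow trajectory, and then find a function that produces it. We use the following result [19, Theorem 4]. Given finitely many triples $(x_t,g_t,\varphi_t)$ and $0<\mu<L$, put
$$\Gamma_{st}=\varphi_s-\varphi_t-\langle g_t,x_s-x_t\rangle.$$
There is a $\mu$-strongly convex function with $L$-Lipschitz gradient that has value $\varphi_t$ and gradient $g_t$ at each $x_t$ if and only if, for all $s,t$,
$$\Gamma_{st}\ge\frac{\frac1L\|g_s-g_t\|^2+\mu\|x_s-x_t\|^2-\frac{2\mu}L\langle g_s-g_t,x_s-x_t\rangle}{2(1-\mu/L)}.\tag{4}$$

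### B.1. The trajectory.

Let $T=\lfloor(n/25)^{1/3}\rfloor\ge2$ and $m=16T^2$. Since $T(m+1)+m\le25T^3\le n$, we can partition $V$ into sets $C_1,\dots,C_T,Z$ with $C_j=\{i_j\}\cup D_j$, $|C_j|=m+1$, $|D_j|=m$ and $|Z|\ge m$. Let $A_j=C_j\cup\dots\cup C_T\cup Z$ and $A_{T+1}=Z$.

Write $\pi(A)=\mathbf 1_A/|A|$. For $j\ge2$, put $e_j=\mathbf 1_{\{i_j\}}$ and $d_j=\pi(D_j)$. For $j=1$, put $e_1=-\mathbf 1_{\{i_1\}}$ and $d_1=-\pi(D_1)$. Define
$$x_0=0,\qquad g_0=-\mathbf 1_{C_1}+(m+1)\pi(A_2),\qquad\varphi_0=m/2,$$
and, for $1\le t\le T+1$,
$$x_t=\mathbf 1_{C_1}+\sum_{j<t}e_j,\qquad g_t=\xi_t-\sum_{j=t}^Te_j,\qquad\varphi_t=\frac{T+1-t}4 .$$
Here $\xi_{T+1}=0$, $\xi_T=d_T$, and
$$\xi_t=d_t+e_{t+1}+(T-t)\pi(C_{t+1})-\pi(A_{t+2})\qquad(1\le t<T).$$
In all cases $\|\xi_t\|\le1+(T+2)/\sqrt m\le3/2$. The definitions give three properties.

- (i) $g_0$ sums to zero. For $1\le t\le T$, $g_t$ vanishes on $C_1,\dots,C_{t-1}$ and sums to zero on each of $C_t$ and $A_{t+1}$. Also $g_{T+1}=0$.
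- (ii) For $1\le t\le T$, $g_t$ has one strict sign on $D_t$ and the opposite strict sign at $i_t$.
- (iii) For $0\le t<T$, $g_t$ has one strict sign on $C_{t+1}$ and the opposite strict sign on $A_{t+2}$.

### B.2. Interpolation.

We claim that, for all $s\ne t$,
$$\Gamma_{st}\ge\tfrac18\|x_s-x_t\|^2>0,\qquad\|g_s-g_t\|\le4\|x_s-x_t\|.\tag{5}$$

First let $1\le s<t$ and $\ell=t-s=\|x_s-x_t\|^2$. By (i), $\Gamma_{st}=\ell/4$. In the other direction,
$$\Gamma_{ts}=-\frac\ell4-\sum_{j=s}^{t-1}\langle g_s,e_j\rangle .$$
The quantity $-\langle g_s,e_j\rangle$ equals $1$ for $j=s$, is at least $-1/4$ for $j=s+1$, and is at least $1$ for larger $j$. So $\Gamma_{ts}=3/4$ if $\ell=1$, and $\Gamma_{ts}\ge(3\ell-5)/4\ge\ell/8$ if $\ell\ge2$. Moreover $\|g_s-g_t\|\le\sqrt\ell+3\le4\sqrt\ell$.

Next compare the index $0$ with $t\ge1$. The vector $x_t$ is the indicator of a set with at least $m$ nodes in $C_1$ and fewer than $T$ nodes outside it. Hence $m\le\|x_t\|^2\le m+T$ and $-\langle g_0,x_t\rangle\ge m-T$. By (i), $\langle g_t,x_t\rangle=0$. Both $\Gamma_{0t}$ and $\Gamma_{t0}$ are therefore at least $m/2-T\ge(m+T)/8$. Finally,
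$$\|g_0-g_t\|\le\sqrt{2m+2}+\sqrt T+\tfrac32\le4\sqrt m .$$
This proves (5).

Take $\mu=1/10$ and $L=200$. Since $\langle g_s-g_t,x_s-x_t\rangle=\Gamma_{st}+\Gamma_{ts}>0$, (5) shows that the right side of (4) is less than $\frac1{10}\|x_s-x_t\|^2$. So (4) holds strictly for $s\ne t$.

Define $\sigma_t\in\partial\mathrm{TV}(x_t)$ by $(\sigma_t)_i=\sum_j\mathrm{sign}((x_t)_i-(x_t)_j)$. Choose $\lambda>0$ so small that (4) remains true with $g_t-\lambda\sigma_t$ in place of $g_t$, and that $\lambda n$ is below the absolute value of every nonzero entry of every $g_t$. We obtain $f$ with $\nabla f(x_t)=g_t-\lambda\sigma_t$. Then $g_t\in\partial Q(x_t)$. In particular $x^\star=x_{T+1}$, which takes the values $0$ and $1$.

### B.3. The run of the algorithm.

The derivative $Q'(x_t,\mathbf 1_B)$ equals $\langle g_t,\mathbf 1_B\rangle$ plus $\lambda$ times the number of edges between $B$ and $B^c$ on which $x_t$ is constant. Moving one node changes the second term by less than $\lambda n$. So every steepest cut at $x_t$ contains all nodes where $g_t<0$ and none where $g_t>0$. All cells are connected, because $G$ is complete.

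By (i), the initial reduced solution is $x_0$. By (iii), the first iteration produces the partition $\{C_1,A_2\}$.

Suppose that after $t\le T$ iterations the cells are $C_t$, $A_{t+1}$, the singletons $\{i_j\}$ for $j<t$, and subsets of the sets $D_j$ for $j<t$. The vector $x_t$ is constant on these cells. By (i), its subgradient $g_t$ sums to zero on each of them. So $x_t$ is the reduced solution, which is unique by strong convexity.

The vector $g_t$ has an entry below $-\lambda n$, so the algorithm continues. By (ii), the next cut splits $C_t$ into $\{i_t\}$ and $D_t$. If $t<T$, by (iii) it also splits $A_{t+1}$ into $C_{t+1}$ and $A_{t+2}$. By induction, the algorithm performs $T+1>n^{1/3}/3$ iterations. ∎

## Appendix C. Proof of Proposition 7.

### C.1. Hiding a direction at every scale.

For a unit vector $u$ and $0<\theta<1$, define
$$h_u(z)=\min_{z'}\ \tfrac12\max\{\langle u,z'\rangle,\ \theta\|z'\|\}^2+\tfrac12\|z-z'\|^2,\qquad h_0(z)=\frac{\theta^2\|z\|^2}{2(1+\theta^2)}.$$

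**Proposition 8.** *The function $h_u$ is convex with $1$-Lipschitz gradient.*

(a) *If $\langle u,z\rangle\le\theta\|z\|$, then $h_u$ and $h_0$ have the same value and gradient at $z$.*

(b) *If $\langle u,z\rangle\ge2\theta\|z\|$, then $\nabla h_u(z)=\frac12\langle u,z\rangle u$.*

*Proof.* The first claim holds because $h_u$ is the Moreau envelope of a convex function. Replacing the maximum by $\theta\|z'\|$ shows that $h_u\ge h_0$. Replacing it by $\langle u,z'\rangle_+$ shows that $h_u\ge\frac14\langle u,\cdot\rangle_+^2$.

In case (a), the point $z'=z/(1+\theta^2)$ attains the first lower bound. In case (b), the point $z'=z-\frac12\langle u,z\rangle u$ attains the second, since $\langle u,z'\rangle\ge\theta\|z\|\ge\theta\|z'\|$. A differentiable function has the same gradient as a differentiable minorant at any point where they touch. ∎

### C.2. The random instance.

Set $\varepsilon=6/\sqrt\kappa\le1$, $\theta=\varepsilon/8$ and $\ell=\lceil\beta\ln n/(6\varepsilon)\rceil$. Let $n_1$ be the least even integer that is at least $8K\ln n/\theta^2$. Let $n_{i+1}$ be the least even integer that is at least $(1+\varepsilon)^2n_i$. Since $\varepsilon n_i\ge2$, we have $n_{i+1}\le(1+\varepsilon)^3n_i$, and hence $n_\ell\le n_1n^{\beta/2}$.

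Form $\lfloor k/2\rfloor$ consecutive groups of $\ell$ blocks of nodes. Within each group, the block sizes are $n_\ell,\dots,n_1$ in this order. This uses $O(kK\kappa^{3/2}n^{\beta/2}\ln^2n)$ nodes, which is at most $n$ for $n$ large in terms of $\beta$. Add the remaining nodes to the first block. We obtain blocks $V_1,\dots,V_J$ of even sizes $m_1,\dots,m_J$, with
$$J=\lfloor k/2\rfloor\,\ell\ \ge\ \frac\beta{108}\,k\sqrt\kappa\ln n .$$

Pair the nodes within each block. Let $v_j\in\mathbb R^{V_j}$ be the unit vector equal to $\pm(1,-1)/\sqrt{m_j}$ on each pair, all signs being independent and uniform. These signs are the only random part of the instance.

For block $j$ in group $p$, put $a_j=\delta_p\sqrt{m_j}$, and put $a_{J+1}=0$. Choose $\delta_1>\delta_2>\dots$ so that
$$a_j\le\frac{a_{j-1}}{1+\varepsilon}\quad(2\le j\le J),\qquad\delta_p\ge\frac{4\lambda n}{\varepsilon^2}.$$
Within a group, the first condition follows from the block sizes. Between groups, it holds if the $\delta_p$ decrease fast enough. A common rescaling then gives the second condition.

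Write $x^{(j)}$ for the restriction of $x$ to $V_j$, and define $\bar x$ by $\bar x^{(j)}=a_jv_j$. It takes at most $k$ values, namely the numbers $\pm\delta_p$.

Let $s_i=\sum_{i'}\mathrm{sign}(\bar x_i-\bar x_{i'})$, so that $s\in\partial\mathrm{TV}(\bar x)$. The multiset of entries of $\bar x$ is symmetric about zero and does not depend on the signs. Hence $s^{(j)}=\nu_ja_jv_j$ for deterministic numbers $\nu_j\in[0,n/\delta_p]$. Define
$$\mu_j=\varepsilon\Big(1-(1+\varepsilon)\frac{a_{j+1}^2}{a_j^2}\Big)-\lambda\nu_j .$$
The first term lies in $[\varepsilon^2/2,\varepsilon]$ and $\lambda\nu_j\le\varepsilon^2/4$, so $\mu_j\in[\varepsilon^2/4,1]$.

For $2\le j\le J$, let
$$\gamma_j=(1+\varepsilon)\frac{a_j}{a_{j-1}}\le1,\qquad Z_jx=(\gamma_jx^{(j-1)},\,x^{(j)}),\qquad u_j=\frac{(v_{j-1},\,-v_j)}{\sqrt2}.$$
The instance is
$$f(x)=\sum_{j=1}^J\frac{\mu_j}2\|x^{(j)}\|^2-\varepsilon a_1\langle v_1,x^{(1)}\rangle+4\sum_{j=2}^Jh_{u_j}(Z_jx).$$
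It is strongly convex with modulus $\varepsilon^2/4=9/\kappa$. Since $\sum_j\|Z_jx\|^2\le2\|x\|^2$, its gradient is Lipschitz with constant $1+4\cdot2=9$.

### C.3. The minimizer.

We have $\langle u_j,Z_j\bar x\rangle=\varepsilon a_j/\sqrt2$ and $\|Z_j\bar x\|\le\sqrt5\,a_j$, so Proposition 8(b) applies. The gradient of $x\mapsto4h_{u_j}(Z_jx)$ at $\bar x$ is therefore $\varepsilon a_j(\gamma_jv_{j-1},-v_j)$ on $V_{j-1}\cup V_j$. Adding all the terms,
$$\nabla f(\bar x)^{(j)}=\Big(\mu_j-\varepsilon+\varepsilon(1+\varepsilon)\frac{a_{j+1}^2}{a_j^2}\Big)a_jv_j=-\lambda s^{(j)} .$$
Thus $0\in\partial Q(\bar x)$, and $x^\star=\bar x$.

### C.4. One block per query.

Fix the random bits of the algorithm. It makes at most $J-1$ queries. Let $f_t$ be obtained from $f$ by replacing $h_{u_j}$ with $h_0$ for all $j>t$. The function $f_t$ depends only on $v_1,\dots,v_t$.

Consider a simulated run in which query $t$ is answered using $f_t$, stopped after at most $J-1$ queries. In this run, the $t$-th subspace $U_t$ depends only on $v_1,\dots,v_{t-1}$. It is therefore independent of $u_j$ for every $j>t$.

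For a fixed unit vector $b$, the product $\langle u_j,b\rangle$ is a linear combination of independent signs whose squared coefficients sum to at most $1/n_1$. Hoeffding's inequality gives
$$\Pr\big(|\langle u_j,b\rangle|>\theta/\sqrt K\big)\le2\exp\big(-n_1\theta^2/(2K)\big)\le2n^{-4}.$$
Apply this, conditionally on $U_t$, to an orthonormal basis of $Z_jU_t$, for all $t<j$. There are at most $KJ^2\le n^3$ such vectors. So with probability at least $1-2/n$,
$$\langle u_j,Z_jx\rangle\le\theta\|Z_jx\|\qquad\text{for all }t<j\text{ and all }x\in U_t .$$
On this event, Proposition 8(a) shows that $f$ and $f_t$ have the same values and gradients on $U_t$. By induction on $t$, the real run then coincides with the simulated one.

The output of the simulated run is independent of $v_J$. It therefore equals $\bar x$ with probability at most $2^{-n_1/2}\le1/n$. So the real run succeeds with probability at most $3/n$. Averaging over the random bits, some choice of signs gives success probability at most $3/n$. ∎
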